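# Over-trained neural Stein critics cool the data distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural Stein critic is trained to approximate the score difference $\mathbf s_q-\mathbf s_p$ between a model $q$ and a data distribution $p$. When training runs too long, its error grows quickly, and more so in higher dimension. We ask what the critic is learning during this phase. In the lazy regime, on the leading eigen-modes of the Neural Tangent Kernel (NTK), it learns $\mathbf s_q-\beta\mathbf s_p$. This is the optimal critic for the cooled distribution $p^\beta$. The inverse temperature $\beta$ increases during training and is determined by the spectrum of the NTK Gram matrix. We prove this law, and a formula for the remaining noise, for any bounded $O(d^{-1/2})$-Lipschitz feature map and any data distribution satisfying a dimension-free Poincaré inequality. The sample size may be any power of the dimension $d$. Cooling can send the power of the goodness-of-fit test from one to zero at an explicit training time. A data-driven damping of the divergence term in the loss removes it.

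**Keywords:** Stein Discrepancy, Goodness-of-fit Test, Neural Tangent Kernel, Overfitting, Score Matching

## 1 Introduction

The Stein discrepancy compares samples from an unknown density $p$ on $\mathbb R^d$ with a model $q$ known only through its score $\mathbf s_q=\nabla\log q$. Under an $L^2$ penalty of weight $\lambda$, the optimal critic is proportional to $\mathbf f^*=\mathbf s_q-\mathbf s_p$, and it can be learned by a neural network [2, 3]. Repasky, Cheng and Xie [1] showed that a large $\lambda$ makes this training lazy. They proved that the critic approaches $\mathbf f^*$ when $\mathbf f^*$ is aligned with the leading eigen-modes of the NTK. With $n$ samples, their bound is informative for training times $t$ with $\lambda t\ll n^{1/6}$. In their experiments, holding a large weight for too long causes severe overfitting, which worsens with the dimension.

What does the critic learn when it overfits? By analogy with regression, one expects $\mathbf f^*$ plus growing noise. Noise alone would weaken a goodness-of-fit (GoF) test, but enough test samples would restore its power.

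We show that the error also has a systematic part, which is often the dominant one. At time $\lambda t=n\tau$, the critic agrees on the leading eigen-modes with
$$
\mathbf s_q-\beta(\tau)\,\mathbf s_p,\qquad \beta(\tau)>1 .
$$
The critic thus behaves as if the data had been drawn from $p^{\beta(\tau)}$.

The intuition is as follows. The gradient of the loss has two parts. One is driven by the residuals $\mathbf s_q-\lambda\mathbf f$ at the training points. The other comes from the divergence term and, in lazy training, does not depend on the current critic. At the optimum the residual equals $\mathbf s_p$, and the two parts cancel without being small. In high dimension the network can reduce each residual separately, which weakens only the first part. The smooth component of the critic then overshoots to restore the balance.

Our contributions are the following.

1. We derive a deterministic equation for finite-sample lazy training on the time scale $\lambda t\asymp n$, together with the size of the fluctuations around it (Theorem 4.1). It yields the cooling law and the leading-order mean-squared error (Theorem 4.2).
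2. For inner-product kernels with $n\asymp d^\gamma$ and $\gamma$ not an integer, we show that the overfitting is entirely cooling. The critic diverges in the direction $-\mathbf s_p$, whatever the model is (Theorem 4.5).
3. We identify the wrong models that an over-trained critic accepts with probability tending to one (Corollary 5.1).
4. We introduce a damped loss that removes the cooling at all training times and restores the test (Theorem 4.3).

### 1.1 Related works

For $\mathbf s_q=0$, the critic loss is the implicit score matching loss [5]. Kernel estimators for it are analyzed in [6, 7] with a ridge of order at least $n^{-1/2}$, which corresponds to $\lambda t\le\sqrt n$. Rates for empirical risk minimizers are obtained in [8], and spectrally regularized Stein tests are shown to be minimax optimal in [9]. These works concern suitably regularized estimators and do not describe the overfitted one.

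The closest results on overfitting are for denoising score matching. Latourelle-Vigeant et al. [10] follow lazy gradient flow over all times when $n\asymp d$. They find a phase in which the estimator acts as a regularized linear model, followed by overfitting and memorization. Farghly et al. [11] show that benign overfitting fails for that loss, and [12] computes learning curves for random features. The Stein loss differs in that it contains a divergence term and can be unbounded below. Our results are not restricted to proportional sample sizes, and the learned scores may be nonlinear. One special case of cooling is classical: for linear critics and Gaussian data it is the bias of the inverse sample covariance, corrected for example in [13].

Our proofs use the leave-one-out resolvent method of random matrix theory. It has been applied to Lipschitz features and concentrated mixtures [14, 15], and to risk formulas and cross-validation for kernel ridge regression [16, 17]. The effective ridge $\kappa$ in Section 7 comes from that literature. Equations with memory describe least-squares training in dynamical mean-field theory [18]. The splitting of an inner-product kernel by degree follows [19]. What we add is the effect of the divergence term, which has no counterpart in regression.

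### 1.2 Notation

We write $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$ for the inner product and norm of $L^2(p)$. A subscript $j$ denotes a coordinate of a vector field. Throughout, $n\ge4$ and
$$
\eta:=d^{-1/2}+n^{-1/2},\qquad \varphi_\tau(\xi):=\frac{1-e^{-\tau\xi}}{\xi},\quad \varphi_\tau(0):=\tau .
$$
The notations $A\lesssim B$ and $A=\tilde O(B)$ mean $|A|\le C[(\tau+\tau^{-1})\log n]^C B$. Here $C$ depends only on the constants in the assumptions, and not on $n$, $d$ or the width. The error $\tilde O(\eta)$ therefore vanishes when $\tau$ is fixed and $n$ grows as any power of $d$.

## 2 Background

### 2.1 $L^2$ Stein critic

The Stein operator is $T_q\mathbf f=\mathbf s_q\cdot\mathbf f+\nabla\cdot\mathbf f$. For bounded Lipschitz $\mathbf f$, integration by parts gives
$$
\mathbb E_p T_q\mathbf f=\langle\mathbf f^*,\mathbf f\rangle_p. \tag{1}
$$
Given i.i.d. samples $x_1,\dots,x_n\sim p$, a network $\mathbf f(\cdot,\theta)$ is trained by gradient flow on
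$$
\hat L_\lambda(\theta)=\frac1n\sum_{i=1}^n\Big(-\mathbf s_q\cdot\mathbf f-\nabla\cdot\mathbf f+\frac\lambda2|\mathbf f|^2\Big)(x_i,\theta). \tag{2}
$$
Following [1], we call $\lambda\mathbf f$ the scaleless critic. Its target is $\mathbf f^*$.

**Assumption 1.** The densities $p$ and $q$ are positive and $C^1$ on $\mathbb R^d$, and every coordinate of $\mathbf s_p$ and $\mathbf s_q$ has $L^4(p)$ norm at most $b$. Moreover $p=\sum_c\pi_cp_c$, where $\pi_c\ge\pi_0>0$ and each component satisfies the Poincaré inequality $\operatorname{Var}_{p_c}(g)\le C_P\,\mathbb E_{p_c}|\nabla g|^2$.

The one-component case includes strongly log-concave densities whose scores obey the moment bound. The Gaussian mixtures used in [1] have two components. We attach to each sample its component label $c_i$, which the network never sees, and we allow elements of $L^2(p)$ to depend on the label. The indicator of label $c$ is $1_c$.

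### 2.2 Lazy training with finite samples

**Assumption 2.** The initial network function is zero, and the zero-time NTK is $k(x,x')I_d$ with $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$. The map $\Phi$ takes values in the unit ball of a separable Hilbert space $\mathcal H$, is $C^1$, and is $L/\sqrt d$-Lipschitz.

For example, take a network of fixed depth and width $M\ge d$, with smooth Lipschitz activations bounded by one and Gaussian weights of variance $1/\text{fan-in}$. Scale its output layer by $M^{-1/2}$ and initialize that layer at zero. Then $\Phi$ is the last hidden layer divided by $\sqrt M$, and Assumption 2 holds with high probability.

We measure time by $\tau=\lambda t/n$. With the NTK frozen at time zero, the scaleless critic solves
$$
\partial_\tau\hat{\mathbf v}(x,\tau)=\sum_{i=1}^n\Big[k(x,x_i)\big(\mathbf s_q(x_i)-\hat{\mathbf v}(x_i,\tau)\big)+\nabla_{x'}k(x,x_i)\Big],\qquad\hat{\mathbf v}(\cdot,0)=0. \tag{3}
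$$
All our results concern this kernel dynamic, which is the lazy limit [4] of the network. Indeed, under the smoothness conditions (C1)–(C4) of [1], the vector field driving $\lambda(\theta-\theta(0))$ converges on bounded sets to that of the linearized network as $\lambda\to\infty$. By Grönwall's inequality, $\lambda\mathbf f(\cdot,\theta(n\tau/\lambda))\to\hat{\mathbf v}(\cdot,\tau)$ uniformly, for each fixed sample and $\tau$.

## 3 Method

### 3.1 The temperature of a critic

Let $G=(k(x_i,x_l))_{i,l\le n}$ be the Gram matrix, and define
$$
m_c(\tau):=\mathbb E\big[(e^{-\tau G})_{11}\mid c_1=c\big],\qquad \hat m(\tau):=\frac1n\operatorname{tr}e^{-\tau G}.
$$
The number $1-\hat m(\tau)$ counts the degrees of freedom per sample used by time $\tau$. We define the *inverse temperature* $\beta_c$ by
$$
\int_0^\tau m_c(\tau-\sigma)\,\beta_c(\sigma)\,d\sigma=\tau\qquad\text{for all }\tau\ge0. \tag{4}
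$$
It does not depend on $q$.

**Lemma 3.1.** *Equation (4) has a unique continuous solution. It has the form*
$$
\beta_c(\tau)=1+\int\varphi_\tau(\xi)\,\nu_c(d\xi)
$$
*for a positive measure $\nu_c$ on $[0,\infty)$ of mass at most one. In particular, $\beta_c$ is nondecreasing and concave. It satisfies*
$$
2-m_c(\tau)\le\beta_c(\tau)\le\min\{1/m_c(\tau),\,1+\tau\}.
$$

We write $m(\tau)$ and $\beta(\tau)$ for the functions of the label that equal $m_c(\tau)$ and $\beta_c(\tau)$ on component $c$. With one component they are numbers, $m=\mathbb E\hat m$, and we write $\nu$ for $\nu_c$. The lemma then says that $\beta-1$ is at least the expected number of degrees of freedom per sample.

### 3.2 Damping the divergence term

We propose to replace (2), at training time $t$, by
$$
\frac1n\sum_{i=1}^n\Big(-\mathbf s_q\cdot\mathbf f-\hat m(\lambda t/n)\,\nabla\cdot\mathbf f+\frac\lambda2|\mathbf f|^2\Big)(x_i,\theta). \tag{5}
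$$
The weight $\hat m$ is computed once from the eigenvalues of $G$, and there is nothing to tune. Let $\hat{\mathbf v}^\circ$ be the resulting kernel solution. It solves (3) with $\nabla_{x'}k$ multiplied by $\hat m(\tau)$. Testing still uses the ordinary operator $T_q$.

## 4 Theory of over-training

Assumptions 1 and 2 are in force from here on. Proofs are given in Section 7.

### 4.1 The effective dynamic

Let $(\mathcal Kg)(x)=n\,\mathbb E[k(x,x')g(x',c')]$, where $(x',c')$ is a fresh labelled sample. Let $\bar{\mathbf v}$ be the unique continuous solution of the Volterra equation
$$
\bar{\mathbf v}(\tau)=\mathcal K\Big[\int_0^\tau m(\tau-\sigma)\big(\mathbf s_q-\bar{\mathbf v}(\sigma)\big)\,d\sigma-\tau\,\mathbf s_p\Big]. \tag{6}
$$
For $m\equiv1$ this is the population dynamic of [1]. With finitely many samples, past residuals are discounted by $m$, while the data score accumulates at a constant rate.

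**Theorem 4.1.** *For every $\tau>0$, every coordinate $j$ and every $g\in L^2(p)$,*
$$
\mathbb E\,\langle g,\hat v_j(\tau)-\bar v_j(\tau)\rangle_p^2\lesssim\eta^2\|g\|_p^2 .
$$
*If $p$ has one component, then also*
$$
\mathbb E\|\hat v_j(\tau)-\bar v_j(\tau)\|_p^2=\int\xi\,\Big\|\int_0^\tau e^{-\xi(\tau-\sigma)}\big(s_{q,j}-\bar v_j(\sigma)\big)d\sigma\Big\|_p^2\,\nu(d\xi)+\tilde O(\eta).
$$

No alignment of the scores and no condition on the NTK spectrum is needed here.

### 4.2 Cooling

We measure how far a function is from the leading eigen-modes by
$$
\mathcal A(g):=\sum_c\inf_{w\in\mathcal H}\Big\{\|1_cg-\langle w,\Phi(\cdot)\rangle\|_p+\frac{\|w\|}{\sqrt n}\Big\}.
$$
To relate this to the condition in [1], suppose $p$ has one component and $g=g_1+g_2$, with $g_1$ in the span of NTK eigenfunctions of eigenvalue at least $\delta$. Then $\mathcal A(g)\le\|g_2\|_p+\|g_1\|_p/\sqrt{n\delta}$.

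In the one-component case we also define two noise levels,
$$
V(\tau):=\int\xi\Big(\int_0^\tau e^{-\xi(\tau-\sigma)}\beta(\sigma)\,d\sigma\Big)^2\nu(d\xi),\qquad V^\circ(\tau):=\int\xi\,\varphi_\tau(\xi)^2\,\nu(d\xi).
$$
Since $\beta\ge1$, we have $V^\circ\le V$.

**Theorem 4.2.** *(i) For every $\tau>0$, every $j$ and every $g\in L^2(p)$,*
$$
\mathbb E\,\big|\big\langle g,\ \hat v_j(\tau)-\big(s_{q,j}-\beta(\tau)s_{p,j}\big)\big\rangle_p\big|\lesssim\eta\|g\|_p+\mathcal A(g).
$$
*(ii) If $p$ has one component, then with $\varepsilon_j=\eta+\mathcal A(s_{p,j})+\mathcal A(s_{q,j})$,*
$$
\begin{aligned}
\mathbb E\big\|\hat v_j(\tau)-\big(s_{q,j}-\beta(\tau)s_{p,j}\big)\big\|_p^2&=V(\tau)\,\|s_{p,j}\|_p^2+\tilde O(\varepsilon_j),\\
\mathbb E\|\hat v_j(\tau)-f_j^*\|_p^2&=\big[(\beta(\tau)-1)^2+V(\tau)\big]\,\|s_{p,j}\|_p^2+\tilde O(\varepsilon_j).
\end{aligned}
$$

For a mixture whose components the kernel can tell apart, (i) says that each component is cooled to its own temperature.

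**Remark 4.1** (Dependence on dimension). Summed over $j$, the leading term of the mean-squared error is proportional to the Fisher information $\|\mathbf s_p\|_p^2$. By the Cramér–Rao inequality this is at least $d/C_P$. The leading term does not involve $q$, so it grows with the dimension even when $p$ and $q$ differ in only two coordinates. This agrees with the trend reported in [1].

The purpose of (5) is to replace $\tau\mathbf s_p$ in (6) by $\int_0^\tau m(\sigma)\,d\sigma\;\mathbf s_p$, so that the two scores are discounted alike. The next theorem shows that this works, and only $\mathbf f^*$ needs to be aligned.

**Theorem 4.3.** *Suppose $p$ has one component, and let $\varepsilon_j^\circ=\eta+\mathcal A(f_j^*)$. For every $\tau>0$, every $j$ and every $g\in L^2(p)$,*
$$
\mathbb E\,|\langle g,\hat v_j^\circ(\tau)-f_j^*\rangle_p|\lesssim\varepsilon_j^\circ\|g\|_p,\qquad
\mathbb E\|\hat v_j^\circ(\tau)-f_j^*\|_p^2=V^\circ(\tau)\,\|s_{p,j}\|_p^2+\tilde O(\varepsilon_j^\circ).
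$$

### 4.3 Staged regularization

Suppose, as in [1], that weights $\lambda_1\ge\dots\ge\lambda_K$ are used for positive durations $t_1,\dots,t_K$ with sum $t$. Put $\lambda_0=\infty$ and
$$
\sigma_i=\frac1n\sum_{l\ge i}\lambda_lt_l,\qquad\omega_i=\frac{\lambda_K}{\lambda_i}-\frac{\lambda_K}{\lambda_{i-1}} .
$$

**Proposition 4.4.** *The final scaleless critic of the staged kernel dynamic is the convex combination $\sum_i\omega_i\hat{\mathbf v}(\sigma_i)$. Theorem 4.2(i) holds for it, with $\sigma_1+\sigma_K^{-1}$ in place of $\tau+\tau^{-1}$, and with inverse temperature*
$$
\sum_i\omega_i\beta(\sigma_i)\le\beta(\lambda_Kt/n)\le1+\lambda_Kt/n .
$$

The upper bound involves only the last weight. Lowering $\lambda$ therefore undoes cooling that has already taken place.

### 4.4 Inner-product kernels and infinite training time

Let $k(x,x')=h(\iota(x)\cdot\iota(x'))$. Here $h(u)=\sum_ih_iu^i$ is fixed and is not a polynomial, with $h_i\ge0$, $h(1)\le1$ and $h''(1)<\infty$. The input normalization $\iota$ is a $C^1$ map from $\mathbb R^d$ into its unit ball. We assume that $\iota$ is $O(d^{-1/2})$-Lipschitz, that $\mathbb E_p\iota=0$, and that $\mathbb E_p|\iota|^2$ is bounded away from zero. The features $\Phi=(\sqrt{h_i}\,\iota^{\otimes i})_i$ satisfy Assumption 2.

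**Theorem 4.5.** *Let $p$ have one component. Let $d\to\infty$ with $n\asymp d^\gamma$, where $\ell<\gamma<\ell+1$ for an integer $\ell\ge0$. Put $a=\sum_{i>\ell}h_i(\mathbb E_p|\iota|^2)^i$, which is bounded away from zero. Then, for some $\epsilon>0$,*
$$
|\beta(\tau)-1-a\tau|+V(\tau)\lesssim d^{-\epsilon}.
$$
*Moreover, the following hold in probability.*

*(i) Suppose $\max_j[\mathcal A(s_{p,j})+\mathcal A(s_{q,j})]$ decays as a power of $d$. Then for fixed $\tau>0$,*
$$
\tfrac1d\big\|\hat{\mathbf v}(\tau)-\mathbf s_q+(1+a\tau)\mathbf s_p\big\|_p^2\to0 .
$$
*The limit $\mathbf v_\infty=\lim_{\tau\to\infty}\hat{\mathbf v}(\tau)/\tau$ does not depend on $q$, and $\frac1d\|\mathbf v_\infty+a\,\mathbf s_p\|_p^2\to0$.*

*(ii) Suppose $\max_j\mathcal A(f_j^*)$ decays as a power of $d$. Then, with probability tending to one, $\hat{\mathbf v}^\circ(\tau)$ converges as $\tau\to\infty$, and $\frac1d\|\hat{\mathbf v}^\circ(\infty)-\mathbf f^*\|_p^2\to0$.*

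At these sample sizes, kernel interpolation of noisy labels on the sphere is known to be harmless [19]. The Stein critic instead diverges, and its direction estimates the data score. Damping makes unlimited training harmless again.

**Remark 4.2** (Aligned scores). Let $p$ be symmetric, $\iota(x)=x/\sqrt{|x|^2+d}$, and $h_0,\dots,h_\ell>0$. Put $R_0=\mathbb E_p\sqrt{|x|^2+d}=O(\sqrt d)$. By Lemma A.1, a monomial of degree $i\le\ell$ in $x$ is within $O(d^{-1/2})$ in $L^2(p)$ of $R_0^i$ times the same monomial in $\iota(x)$. It therefore has $\mathcal A=O(d^{-1/2}+\sqrt{d^\ell/n})$. The hypotheses of (i) and (ii) thus hold when each score coordinate is a polynomial of degree at most $\ell$ whose coefficients have bounded absolute sum. Examples are Gaussian lattice models ($\ell\ge1$) and strongly convex quartic lattice models ($\ell\ge3$).

## 5 Applications to testing and model evaluation

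### 5.1 Goodness-of-fit testing

The test of [1] averages $T_q\hat{\mathbf v}(\tau)$ over $N$ fresh samples from $p$. It rejects when this statistic $\hat T$ exceeds $t_{\rm thresh}$, the $(1-\alpha)$-quantile of the same statistic computed on samples from $q$. Its level is $\alpha$ for any critic. Define
$$
\Delta(\tau):=\langle\mathbf s_q-\mathbf s_p,\ \mathbf s_q-\beta(\tau)\mathbf s_p\rangle_p,\qquad
\mathcal R:=\sum_j\big[\eta\|f_j^*\|_p+\mathcal A(f_j^*)\big]+d\sqrt{n/N}.
$$

**Corollary 5.1.** *Suppose $\mathbb E_q|\mathbf s_q|^2\le b^2d$. With constants depending also on $\alpha$,*
$$
\Pr[\text{accept}]\lesssim\frac{\mathcal R}{\Delta(\tau)}\ \text{ if }\Delta(\tau)>0,\qquad
\Pr[\text{reject}]\lesssim\frac{\mathcal R}{|\Delta(\tau)|}\ \text{ if }\Delta(\tau)<0 .
$$
*If $p$ has one component, the test based on $\hat{\mathbf v}^\circ(\tau)$ has $\Pr[\text{accept}]\lesssim\mathcal R/\|\mathbf f^*\|_p^2$.*

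For example, let $p=\mathcal N(0,I_d)$, and let $q$ be the same law with the variance of the first coordinate halved. Use the kernel of Remark 4.2, with $\ell\ge1$ and $N\ge nd^3$. Then $\mathcal R$ decays as a power of $d$, and
$$
\Delta(\tau)=2-\beta(\tau)=1-a\tau+o(1).
$$
The power tends to one if $a\tau$ is a fixed number in $(0,1)$, and to **zero** if it is a fixed number above $1$. Further test samples do not help. The damped critic has power tending to one in both cases.

### 5.2 Evaluation of generative models

By (1) and Theorem 4.2(i), $\Delta(\tau)$ is the leading term of the learned Stein discrepancy on held-out data. With one component,
$$
\Delta=\Big\|\mathbf s_q-\frac{1+\beta}2\,\mathbf s_p\Big\|_p^2-\frac{(\beta-1)^2}4\,\|\mathbf s_p\|_p^2 .
$$
The scores with $\Delta<0$ form the open ball in $L^2(p)$ with diameter $[\mathbf s_p,\beta\mathbf s_p]$. Aligned models in this ball are rated better than the true distribution. The best rating goes to $q\propto p^{(1+\beta)/2}$. An over-trained critic therefore favors models that are too concentrated.

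## 6 Discussion

An over-trained lazy Stein critic compares the model with a colder version of the data. Staging limits this effect through its last weight, and damping the divergence term removes it. The validation monitor of [1], computed with enough samples, also guards against the reversal of the test. This is because $\langle\mathbf f^*,\mathbf v\rangle_p<0$ forces $\mathbf v$ to have a larger error than the zero critic.

The analysis has several limits. It concerns the lazy regime with a bounded scalar kernel, so it does not literally cover the Swish networks trained with Adam in [1], and we have run no experiments. The mean-squared error formulas are accurate per coordinate and need not resolve a total error of order one. For mixtures we have proved the cooling law, but not the noise formula or the correction. It would be interesting to know whether per-sample weights $(e^{-\tau G})_{ii}$ correct mixtures, and whether cooling persists under feature learning.

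## 7 Proofs

### 7.1 Transforms and a priori bounds

Fix $j$, and write $y=s_{q,j}$, $s=s_{p,j}$ and $\Phi_i=\Phi(x_i)$. Define $J:\mathcal H\to L^2(p)$ by $Jw=\langle w,\Phi(\cdot)\rangle$, so that $\mathcal K=nJJ^*$. Put
$$
\hat S=\sum_i\Phi_i\otimes\Phi_i,\qquad Z=\sum_i\partial_j\Phi(x_i).
$$
The solution of (3) is
$$
\hat v_j(\tau)=J\varphi_\tau(\hat S)\Big(\sum_iy(x_i)\Phi_i+Z\Big). \tag{7}
$$
Integration by parts gives $\mathbb EZ=-nJ^*s$. The centered sum $\zeta=Z+nJ^*s$ has independent terms of norm at most $2L/\sqrt d$. Hence $\mathbb E\|\zeta\|^4\le Cn^2/d^2$.

We extend inner products bilinearly to complex vectors, while norms remain Hermitian. Let $\Omega=\{z\ne0:|\arg z|\le3\pi/4\}$. For $z\in\Omega$, let $\mathcal C_z$ be the convex cone generated by $1$ and $z$. Since $\cos(3\pi/8)>1/3$, a sum or integral of elements of $\mathcal C_z$ has modulus at least one third of the sum or integral of their moduli. The same holds for the conjugate cone. We call this the *cone bound*. In particular, $|\xi+z|\ge(\xi+|z|)/3$ for $\xi\ge0$.

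By the spectral theorem, $m_c(\tau)=\int e^{-\tau\xi}\varrho_c(d\xi)$ for a probability measure $\varrho_c$ on $[0,n]$. Its mean is $\mathbb E[G_{11}\mid c_1=c]\le1$. Set
$$
\chi_c(z)=\int\frac z{\xi+z}\,\varrho_c(d\xi),\qquad\hat\chi(z)=\frac zn\operatorname{tr}(G+z)^{-1},
$$
and let $\chi$ be the function of the label with values $\chi_c$. The integrand lies in $\mathcal C_z$, so the cone bound and Jensen's inequality give
$$
\chi_c(z)\in\mathcal C_z,\qquad\frac{|z|}{3(1+|z|)}\le|\chi_c(z)|\le3,\qquad|\hat\chi(z)|\le3. \tag{8}
$$

For a continuous function $F$ of at most exponential growth, put $F^\#(z)=z\int_0^\infty e^{-z\tau}F(\tau)\,d\tau$ for large $\operatorname{Re}z$. A convolution has transform $F_1^\#F_2^\#/z$. Also $m_c^\#=\chi_c$, $\hat m^\#=\hat\chi$, and $\tau\mapsto\varphi_\tau(\xi)$ has transform $1/(\xi+z)$.

Every transform used below extends holomorphically to $\mathbb C\setminus(-\infty,0]$ and is bounded on $\Omega\cap\{|z|\ge r\}$ for each $r>0$. Laplace inversion then gives
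$$
F(\tau)=\frac1{2\pi i}\int_\Gamma e^{\tau z}F^\#(z)\,\frac{dz}z. \tag{9}
$$
Here $\Gamma$ consists of the rays $\arg z=\pm3\pi/4$, $|z|\ge1/\tau$, joined by the arc of radius $1/\tau$ through the positive axis. We may equally use the contour $\Gamma'$ with angle $2\pi/3$ and radius $2/\tau$. The two contours are at distance at least $1/(C\tau)$.

In estimates involving $z$, the symbols $\lesssim$ and $\tilde O$ hide $C[(|z|+|z|^{-1})\log n]^C$. The factor $e^{\tau z}$ decays exponentially along the rays. By (9) and Minkowski's inequality, a moment bound of this form on $F^\#$ therefore gives the same bound on $F(\tau)$.

**Proof of Lemma 3.1.** A Stieltjes function has the form $b_0+\int_{[0,\infty)}(\xi+z)^{-1}\mu(d\xi)$, with $b_0\ge0$ and $\mu\ge0$. If $F\ne0$ is a Stieltjes function, so is $1/(zF(z))$ [20, Theorems 6.2 and 7.3]. Apply this to $F=\chi_c/z$. As $z\to+\infty$, we have $\chi_c\to1$ and $z(1/\chi_c-1)\to\int\xi\,\varrho_c(d\xi)\le1$. Hence
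$$
\frac1{\chi_c(z)}=1+\int\frac{\nu_c(d\xi)}{\xi+z} \tag{10}
$$
for a positive measure $\nu_c$ of mass at most one.

The function $\beta_c=1+\int\varphi_\tau\,d\nu_c$ has transform $1/\chi_c$, so it solves (4). Differentiating (4) gives a Volterra equation of the second kind, which proves uniqueness. Differentiation also gives
$$
m_c(\tau)+\int_0^\tau m_c(\sigma)\beta_c'(\tau-\sigma)\,d\sigma=1 .
$$
Since $m_c(\tau)\le m_c(\sigma)\le1$, we obtain $m_c\beta_c\le1\le m_c+\beta_c-1$. Finally, $\varphi_\tau\le\tau$ gives $\beta_c\le1+\tau$. ∎

Let $R=(\hat S+z)^{-1}$. A subscript minus means that sample $1$ is removed from all sums, with all deterministic terms unchanged. Call an event *likely* if it has probability at least $1-Cn^{-20}$.

By Lemma A.2, it is likely that $\|J(\hat S+1)^{-1/2}\|^2\le C\log n/n$. We always have $\|(\hat S+1)R\|\lesssim1$ and $\|(\hat S+1)^{-1/2}\sum_ia_i\Phi_i\|^2\le\sum_i|a_i|^2$. On a likely event it follows that, for all $u\in\mathcal H$ and all $v=R(\sum_ia_i\Phi_i+nJ^*g)$,
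$$
\|JRu\|_p\lesssim\frac{\|u\|}{\sqrt n},\qquad
\|Jv\|_p+\frac{\|v\|}{\sqrt n}\lesssim\Big(\frac1n\sum_i|a_i|^2\Big)^{1/2}+\|g\|_p. \tag{11}
$$
The same bounds hold with sample $1$ removed.

Let $Y^2=1+\frac1n\sum_iy(x_i)^2$, so that $\mathbb EY^4\le C$. Whenever we restrict an expectation to a likely event below, the integrand is surely $\lesssim n^4Y^2$, because $\|R\|\le3/|z|$. By Cauchy–Schwarz the complement contributes $\tilde O(n^{-6})$, which we absorb without comment. For instance, (11) gives
$$
\mathbb E\|JR\zeta\|_p^2\lesssim\eta^2,\qquad\mathbb E\|JRZ\|_p^4\lesssim1. \tag{12}
$$

### 7.2 The resolvent estimate

Let $Q(x)=\langle\Phi(x),R_-\Phi(x)\rangle$. It lies in the conjugate of $\mathcal C_z$, so $|1+Q|\ge1/3$.

**Lemma 7.1.** *On a likely event, $|(1+Q(x_1))^{-1}-\chi_{c_1}|\lesssim\eta$. With one component, $\mathbb E|\hat\chi-\chi|^4\lesssim\eta^4$.*

*Proof.* The Sherman–Morrison formula gives
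$$
(1+Q(x_1))^{-1}=1-\langle\Phi_1,R\Phi_1\rangle=[z(G+z)^{-1}]_{11}.
$$
The conditional mean of this quantity given $c_1=c$ is $\chi_c$.

Condition on $c_1=c$, and put $X=\int Q\,dp_c$, a function of the other samples. The Lipschitz constant of $Q$ is at most $6L/(|z|\sqrt d)$. By Lemma A.1, it is likely that $|Q(x_1)-X|\lesssim d^{-1/2}$.

Now remove a further sample $i$, and denote the resulting quantities by primes. By Sherman–Morrison,
$$
|X-X'|\le\frac3{\pi_0}\|JR'\Phi_i\|_p^2\lesssim\frac{\Lambda'}n,
$$
with $\Lambda'$ as in Lemma A.2. That lemma gives $\|\Lambda'\|_{L^M}\le C\log n$ for $M=\lceil20\log n\rceil$. Since $X'$ does not depend on sample $i$, the $i$th Doob martingale difference $D_i$ of $X$ satisfies $\|D_i\|_{L^M}\lesssim1/n$. Burkholder's inequality [24] gives
$$
\|X-\mathbb EX\|_{L^M}\le CM\Big(\sum_i\|D_i\|_{L^M}^2\Big)^{1/2}\lesssim n^{-1/2}.
$$
By Markov's inequality, it is likely that $|X-\mathbb EX|\lesssim n^{-1/2}$.

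The cone bound gives $|1+\mathbb EX|\ge1/3$. Hence, on a likely event, $(1+Q(x_1))^{-1}$ is within $\tilde O(\eta)$ of the constant $(1+\mathbb EX)^{-1}$. It is bounded, so its conditional mean $\chi_c$ is also within $\tilde O(\eta)$ of that constant. This proves the first claim. The second follows from Minkowski's inequality, since $\hat\chi$ is the average of the diagonal entries of $z(G+z)^{-1}$. ∎

**Lemma 7.2.** *The operator $z+nJ^*\chi J$ is invertible. For $\psi\in L^2(p)$, the vector $v=(z+nJ^*\chi J)^{-1}nJ^*\psi$ satisfies $\|Jv\|_p+\|v\|/\sqrt n\lesssim\|\psi\|_p$.*

*Proof.* The quadratic form of the operator is $z\|v\|^2+n\sum_c\chi_c\|1_cJv\|_p^2$. By (8) and the cone bound, its modulus is at least
$$
\tfrac13\big(|z|\,\|v\|^2+n\min_c|\chi_c|\,\|Jv\|_p^2\big).
$$
The Lax–Milgram theorem gives invertibility. For the stated $v$, the modulus of the form is at most $n\|\psi\|_p\|Jv\|_p$. This bounds first $\|Jv\|_p$ and then $\|v\|$. ∎

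To treat both losses together, let $\tilde s$ be either $s$ or $\chi(z)s$. Define
$$
w=R\Big(\sum_iy(x_i)\Phi_i-nJ^*\tilde s\Big),\qquad\bar w=(z+nJ^*\chi J)^{-1}nJ^*(\chi y-\tilde s),
$$
and the residuals $r=y-Jw$ and $\bar r=y-J\bar w$. Equivalently,
$$
zw=\sum_ir(x_i)\Phi_i-nJ^*\tilde s,\qquad z\bar w=nJ^*(\chi\bar r-\tilde s). \tag{13}
$$
By (11) and Lemma 7.2, each of $\mathbb E\|r\|_p^2$, $\mathbb E\|r_-\|_p^2$ and $\|\bar r\|_p$ is $\tilde O(1)$.

With one component, put $\kappa=z/\chi$, which lies in $\mathcal C_z$. On $w,r,\tilde s,\chi,\kappa$ and their barred versions, subscripts $1$ and $2$ indicate evaluation at $z_1,z_2\in\Omega$. The hidden factors may then depend on both points.

**Proposition 7.3.** *(i) If $\|g\|_p\le1$, then $\mathbb E|\langle g,r-\bar r\rangle_p|^2\lesssim\eta^2$.*

*(ii) With one component,*
$$
(z_1-z_2)\,\mathbb E\langle r_1,r_2\rangle_p=(\kappa_1-\kappa_2)\langle\bar r_1,\bar r_2\rangle_p+\tilde O(\eta).
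$$

*Proof.* From (13), $w-w_-=r(x_1)R_-\Phi_1$. Hence $r(x_1)=r_-(x_1)/(1+Q(x_1))$. By independence, $\mathbb E|r_-(x_1)|^2=\mathbb E\|r_-\|_p^2\lesssim1$. Lemma 7.1 and (11) now give
$$
\mathbb E|r(x_1)-\chi_{c_1}r_-(x_1)|^2\lesssim\eta^2,\qquad\mathbb E\|r-r_-\|_p^2\lesssim1/n. \tag{14}
$$

*The mean.* Let $\psi(x,c)=\mathbb E[r(x_1)\mid x_1=x,\ c_1=c]$. By (14), $\psi=\chi\,\mathbb Er+\psi_0$ with $\|\psi_0\|_p\lesssim\eta$. Taking expectations in (13) gives $z\,\mathbb Ew=nJ^*(\psi-\tilde s)$. Therefore
$$
(z+nJ^*\chi J)(\mathbb Ew-\bar w)=nJ^*\psi_0 ,
$$
and Lemma 7.2 yields
$$
\|\mathbb Er-\bar r\|_p\lesssim\eta. \tag{15}
$$

*The variance.* Put $v=nR_-J^*g$, which is independent of sample $1$. Then
$$
\langle g,r_--r\rangle_p=\tfrac1n\,(Jv)(x_1)\,r(x_1).
$$
On the event (11), the function $Jv$ has mean $\tilde O(1)$ under each $p_c$ and Lipschitz constant $\tilde O(\sqrt{n/d})$. By Lemma A.1, it is likely that $|(Jv)(x_1)|\lesssim\sqrt n\,\eta$. The Efron–Stein inequality [23] gives
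$$
\operatorname{Var}\langle g,r\rangle_p\le n\,\mathbb E|\langle g,r-r_-\rangle_p|^2\lesssim\eta^2 .
$$
Together with (15), this proves (i).

*The second moment.* Pair the first equation of (13) at $z_1$ with $w_2$:
$$
\frac{z_1}n\langle w_1,w_2\rangle=\frac1n\sum_ir_1(x_i)\,(y-r_2)(x_i)-\langle\tilde s_1,y-r_2\rangle_p .
$$
Take expectations and use (14) and (15):
$$
\frac{z_1}n\mathbb E\langle w_1,w_2\rangle=\chi_1\langle\bar r_1,y\rangle_p-\chi_1\chi_2\,\mathbb E\langle r_1,r_2\rangle_p-\langle\tilde s_1,y-\bar r_2\rangle_p+\tilde O(\eta).
$$
The second equation of (13) gives exactly
$$
\frac{z_1}n\langle\bar w_1,\bar w_2\rangle=\chi_1\langle\bar r_1,y\rangle_p-\chi_1\langle\bar r_1,\bar r_2\rangle_p-\langle\tilde s_1,y-\bar r_2\rangle_p .
$$
Put $B=(\mathbb E\langle w_1,w_2\rangle-\langle\bar w_1,\bar w_2\rangle)/n$ and subtract:
$$
z_1B=\chi_1\langle\bar r_1,\bar r_2\rangle_p-\chi_1\chi_2\,\mathbb E\langle r_1,r_2\rangle_p+\tilde O(\eta).
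$$
The same identity holds with the indices exchanged, and $B$ is symmetric. Eliminating $B$ and dividing by $\chi_1\chi_2$ proves (ii). ∎

### 7.3 Proofs in Sections 4.1–4.3

**Proof of Theorem 4.1.** Take $\tilde s=s$. By (7), $\hat v_j^\#=Jw+JR\zeta$.

The solution of (6) grows at most exponentially, by Grönwall's inequality. Its transform satisfies $z\bar v_j^\#=\mathcal K[\chi(y-\bar v_j^\#)-s]$. Thus $\bar v_j^\#=J\bar w$, and
$$
(\hat v_j-\bar v_j)^\#=\bar r-r+JR\zeta .
$$
The first claim follows from Proposition 7.3(i), (12) and (9).

With one component, (10) gives
$$
\frac{\kappa_1-\kappa_2}{z_1-z_2}-1=\int\frac{\xi\,\nu(d\xi)}{(\xi+z_1)(\xi+z_2)}. \tag{16}
$$
For $z_1\in\Gamma$ and $z_2\in\Gamma'$ we have $|z_1-z_2|^{-1}\le C\tau$. The two parts of Proposition 7.3 then imply
$$
\mathbb E\langle r_1-\bar r_1,r_2-\bar r_2\rangle_p=\int\xi\,\Big\langle\frac{\bar r_1}{\xi+z_1},\frac{\bar r_2}{\xi+z_2}\Big\rangle_p\nu(d\xi)+\tilde O(\eta). \tag{17}
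$$
The function $\hat v_j-\bar v_j$ is real. Its squared norm is therefore the bilinear pairing of its representations (9) on $\Gamma$ and on $\Gamma'$. By (12), the term $JR\zeta$ changes the expectation of this pairing by $\tilde O(\eta)$. Finally, $\bar r/(\xi+z)$ is the transform of $\int_0^\tau e^{-\xi(\tau-\sigma)}(y-\bar v_j(\sigma))\,d\sigma$. Integrating (17) over both contours, with Fubini's theorem, proves the second claim. ∎

**Proof of Theorem 4.2.** Put $\psi=\chi\bar r-s$. By (13) and Lemma 7.2,
$$
\|\psi\|_p\lesssim1,\qquad\|J^*\psi\|=|z|\,\|\bar w\|/n\lesssim n^{-1/2}.
$$
For any $v\in\mathcal H$, it follows that $|\langle1_cg,\psi\rangle_p|\lesssim\|1_cg-Jv\|_p+\|v\|/\sqrt n$. Since $J\bar w-(y-s/\chi)=-\psi/\chi$, we obtain
$$
|\langle g,J\bar w-(y-s/\chi)\rangle_p|\lesssim\mathcal A(g).
$$
The function $y-s/\chi$ is the transform of $y-\beta s$. Hence (9) and Theorem 4.1 prove (i).

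With one component,
$$
J\bar w-(y-\tilde s/\chi)=-\kappa(\mathcal K+\kappa)^{-1}(y-\tilde s/\chi).
$$
Since $\kappa\in\mathcal C_z$, we have $\|\kappa(\mathcal K+\kappa)^{-1}\|\le3$ and $\|(\mathcal K+\kappa)^{-1}J\|\le3(n|\kappa|)^{-1/2}$. Consequently
$$
\|\kappa(\mathcal K+\kappa)^{-1}g\|_p\lesssim\mathcal A(g). \tag{18}
$$
For $\tilde s=s$ this gives $\|\bar r-s/\chi\|_p\lesssim\varepsilon_j$, and hence $\|\bar v_j-(y-\beta s)\|_p\lesssim\varepsilon_j$.

Substituting $s/\chi$ for $\bar r$ on the right of (17) gives
$$
\mathbb E\|\hat v_j-\bar v_j\|_p^2=V\|s\|_p^2+\tilde O(\varepsilon_j).
$$
By Theorem 4.1, the cross term between $\hat v_j-\bar v_j$ and any deterministic function of norm $\tilde O(1)$ is $\tilde O(\eta)$. Both formulas in (ii) follow, since $y-\beta s-f_j^*=-(\beta-1)s$. ∎

**Proof of Theorem 4.3.** Take $\tilde s=\chi s$. Transforming the damped equation gives
$$
(\hat v_j^\circ)^\#=JR\Big(\sum_iy(x_i)\Phi_i+\hat\chi Z\Big)=Jw+\chi JR\zeta+(\hat\chi-\chi)JRZ .
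$$
By (12) and Lemma 7.1, the last two terms have mean squared norm $\tilde O(\eta^2)$. Now $y-\tilde s/\chi=f_j^*$, so (18) gives
$$
\|J\bar w-f_j^*\|_p=\|\bar r-s\|_p\lesssim\mathcal A(f_j^*).
$$
Thus $(\hat v_j^\circ-f_j^*)^\#$ equals $\bar r-r$ up to a remainder of root mean square norm $\tilde O(\varepsilon_j^\circ)$. Proposition 7.3(i) gives the first claim.

Identity (17) holds for this choice of $\tilde s$ as well. Substitute $s$ for $\bar r$ on its right side and integrate over both contours. This gives the second claim. ∎

**Proof of Proposition 4.4.** Put $u=\sum_iy(x_i)\Phi_i+Z$. The weight vector $\vartheta$ of the unscaled critic solves $\dot\vartheta=(u-\lambda(t)\hat S\vartheta)/n$. By Duhamel's formula, with $\sigma_{K+1}=0$,
$$
\lambda_K\vartheta(t)=\sum_i\frac{\lambda_K}{\lambda_i}\big(\varphi_{\sigma_i}-\varphi_{\sigma_{i+1}}\big)(\hat S)\,u=\sum_i\omega_i\,\varphi_{\sigma_i}(\hat S)\,u .
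$$
The $\omega_i$ are nonnegative and sum to one. The same summation by parts gives $\sum_i\omega_i\sigma_i=\lambda_Kt/n$. Apply Theorem 4.2(i) at each $\sigma_i$, and then use the concavity of $\beta$. ∎

### 7.4 Proof in Section 4.4

**Proof of Theorem 4.5.** Split the series of $h$ after degree $\ell$, and write $G=G_0+G_1$ accordingly. Both matrices are positive semidefinite, and $\operatorname{rank}G_0\le(\ell+1)d^\ell$.

Given $x'$, the function $x\mapsto\iota(x)\cdot\iota(x')$ is centered and $O(d^{-1/2})$-Lipschitz. By Lemma A.1, each off-diagonal entry of $G_1$ has second moment $O(d^{-\ell-1})$. Each diagonal entry differs from $a$ by $O(d^{-1/2})$ in root mean square. Therefore
$$
\tfrac1n\mathbb E\|G_1-aI\|_F^2\le C(d^{-1}+nd^{-\ell-1}).
$$
On $[0,\infty)$, the function $\xi\mapsto z/(\xi+z)$ has total variation at most $9$ and Lipschitz constant at most $9/|z|$. By eigenvalue interlacing,
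$$
\Big|\chi(z)-\frac z{a+z}\Big|\lesssim\frac{d^\ell}n+\big(d^{-1}+nd^{-\ell-1}\big)^{1/2}\le Cd^{-\epsilon}.
$$
Hence $1/\chi=1+a/z+\tilde O(d^{-\epsilon})$ and $\kappa=z+a+\tilde O(d^{-\epsilon})$. The first estimate gives the claim on $\beta$, by (9). The second shows that (16) is $\tilde O(d^{-\epsilon})$ on $\Gamma\times\Gamma'$. Since $V$ is the double inverse transform of (16) divided by $\chi_1\chi_2$, the claim on $V$ follows. Theorem 4.2(ii) now proves the first part of (i).

For the limits $\tau\to\infty$ we need a lower bound on $G$. Choose an integer $D>2\gamma$ with $h_D>0$. Then
$$
G\succeq h_D\big((\iota(x_i)\cdot\iota(x_l))^D\big)_{i,l}.
$$
By Lemma A.1, with probability tending to one, the diagonal entries of the last matrix are bounded below and all others have modulus at most $(C\log n/\sqrt d)^D=o(1/n)$. On this event $G\succeq c_0I$ for a constant $c_0>0$, and so every nonzero eigenvalue of $\hat S$ is at least $c_0$.

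Let $P_0$ be the projection onto $\ker\hat S$. Since $P_0\Phi_i=0$, formula (7) gives $v_{\infty,j}=JP_0Z$, which does not depend on $q$. We have $(1+\xi)\varphi_\tau(\xi)\le1+1/c_0$ for $\xi\ge c_0$. Combining this with the bounds preceding (11) gives, with probability tending to one and for all $j$,
$$
\sup_{\tau>0}\|\hat v_j(\tau)-\tau v_{\infty,j}\|_p\le C\log n\,\big(Y+\|\zeta\|/\sqrt n\big).
$$
Here $Y$ and $\zeta$ depend on $j$, and the last bracket has bounded second moment. Take $\tau=\log^2n$ and divide by $\tau$. At this time every hidden factor is polylogarithmic, so Theorem 4.2(ii) gives $\frac1d\|\hat{\mathbf v}(\tau)/\tau+a\mathbf s_p\|_p^2\to0$. This completes (i).

For (ii), write
$$
\hat v_j^\circ(\tau)=J\varphi_\tau(\hat S)\sum_iy(x_i)\Phi_i+J\int_0^\tau e^{-(\tau-\sigma)\hat S}\hat m(\sigma)\,d\sigma\;Z .
$$
When $G\succeq c_0I$, we have $\hat m(\sigma)\le e^{-c_0\sigma}$. The limit then exists, and
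$$
\|\hat v_j^\circ(\tau)-\hat v_j^\circ(\infty)\|_p\le CnY(1+\tau)e^{-c_0\tau}.
$$
This is negligible at $\tau=\log^2n$. Apply Theorem 4.3 at that time, and use $V^\circ\le V$. ∎

### 7.5 Proof in Section 5

**Proof of Corollary 5.1.** Write $\hat v_j(\tau)=Ju_j$ as in (7), and put $W^2=\sum_j\|u_j\|^2$. By (11) and (9), $\mathbb EW^2\lesssim nd$. Assumption 2 gives $|\hat{\mathbf v}|\le W$ and $|\nabla\cdot\hat{\mathbf v}|\le LW$, so
$$
|T_q\hat{\mathbf v}|\le(|\mathbf s_q|+L)\,W .
$$

Condition on the training data. The statistic has mean $\langle\mathbf f^*,\hat{\mathbf v}\rangle_p$ under $p$ and mean zero under $q$. Under either law, its standard deviation is at most $\varsigma=(b\sqrt d+L)W/\sqrt N$. Chebyshev's inequality gives $|t_{\rm thresh}|\le\varsigma/\sqrt{\min\{\alpha,1-\alpha\}}$.

Apply Theorem 4.2(i) with $g=f_j^*$ and sum over $j$. This yields
$$
\mathbb E\,|\hat T-t_{\rm thresh}-\Delta(\tau)|\lesssim\mathcal R,
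$$
and Markov's inequality gives both bounds. For the damped critic, the bound on $W$ is unchanged because $|\hat\chi|\le3$. Using Theorem 4.3 in place of Theorem 4.2 replaces $\Delta(\tau)$ by $\|\mathbf f^*\|_p^2$. ∎

## Appendix A. Concentration lemmas

Both lemmas are standard. The first is due to Gromov and Milman; see [22, Section 3.1].

**Lemma A.1.** *If $p_c$ has Poincaré constant $C_P$ and $F$ is $1$-Lipschitz, then for all $t>0$,*
$$
p_c\big(|F-\mathbb E_{p_c}F|>t\big)\le Ce^{-t/C},
$$
*where $C$ depends only on $C_P$.*

**Lemma A.2.** *Let $\hat S'$ be $\hat S$ with at most two specified terms removed, and let $\Lambda'=n\|J(\hat S'+1)^{-1/2}\|^2$. Then $\Pr[\Lambda'>t]\le Cne^{-t/C}$ for all $t>0$, with an absolute constant $C$.*

*Proof.* We use [21, Theorem 7.7.1]. Let $X_i$ be independent, centered and self-adjoint, with $\|X_i\|\le U$ and $\sum_i\mathbb EX_i^2\preceq\mathcal V$. Then for $u\ge\|\mathcal V\|^{1/2}+U/3$,
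$$
\Pr\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge u\Big]\le4\,\frac{\operatorname{tr}\mathcal V}{\|\mathcal V\|}\exp\Big(-\frac{u^2/2}{\|\mathcal V\|+Uu/3}\Big).
$$
The bound is dimension-free, so it extends to $\mathcal H$ by finite-rank approximation.

Let $n'\ge n/2$ be the number of retained samples. Put $S'=n'J^*J$ and $A=(S'+\rho)^{-1/2}$, where $\rho$ exceeds a large absolute constant. Take $X_i=A(J^*J-\Phi_i\otimes\Phi_i)A$ and $U=1/\rho$. We may use $\mathcal V=\rho^{-1}(AS'A+e\otimes e)$ for any unit vector $e$. Then $1/\rho\le\|\mathcal V\|\le2/\rho$ and $\operatorname{tr}\mathcal V/\|\mathcal V\|\le n+1$.

With $u=1/2$, we obtain $S'\preceq2\hat S'+\rho$ outside an event of probability $Cne^{-\rho/C}$. This implies $nJ^*J\preceq2\rho(\hat S'+1)$, that is, $\Lambda'\le2\rho$. Smaller values of $t$ are covered by enlarging $C$. ∎
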